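\documentclass[10pt,a4paper]{article}
\usepackage[margin=23mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,booktabs,microtype}
\usepackage[hidelinks]{hyperref}
\usepackage[nameinlink,capitalise,noabbrev]{cleveref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\J}{\mathcal J}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ga}{Ga}
\DeclareMathOperator{\Be}{Be}
\title{The Symmetric Information Rate of DNA Channels\\at High Noise: Exact Leading Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the exact leading term of the symmetric information rate (SIR), the rate of independent uniform inputs, for very noisy insertion--deletion--substitution channels. The model is the queue channel used for DNA reads, over any fixed alphabet. Let $v$ be the variance of the output length per input symbol. Let $\gamma$ be the chi-square information of the substitution step, multiplied by the squared probability that a symbol is not deleted. Along every sequence of channels with $\gamma>0$ and $\gamma/v\to0$, the joint SIR of a fixed number $t$ of reads is asymptotic to $t\gamma^2/(12v\ln2)$ bits. In particular, the binary deletion channel has SIR $(1+o(1))(1-d)^3/(12\ln2)$ as $d\to1$. If insertions or deletions are absent, one formula involving the digamma function gives the leading term in every limit in which the SIR vanishes. For arbitrary parameters, the single-read SIR is within an alphabet-dependent factor of $\gamma^2/(\gamma+v)$. The blocklength tends to infinity first, and the results concern the SIR rather than capacity. The proof reveals block boundaries only approximately and compares the alignment likelihood with a planted gamma polymer, whose information rate we compute exactly.
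\end{abstract}

\section{Introduction}
A DNA read is a copy of a stored strand in which symbols have been inserted, deleted, and substituted at unknown positions. In the queue model of this insertion--deletion--substitution (IDS) process, the errors are independent of the stored data, and the receiver may have several reads of one strand~\cite{Maarouf2023}. The symmetric information rate (SIR) $J_t$ is the limiting mutual information per stored symbol between an independent and identically distributed (iid) uniform input and $t$ such reads. Uniform random codes are reliable below this rate. Kasai recently proved the same for a fixed-degree MacKay--Neal (MN) ensemble with a known offset under block maximum a posteriori (MAP) decoding~\cite[Thm.~1]{Kasai2026}.

These coding theorems leave the value of the threshold undetermined. The likelihood of a read is a sum over all alignments, and the SIR is the growth rate of its expected logarithm. It can be estimated by simulation~\cite{Maarouf2023} or bounded by revealing parts of the alignment~\cite[Lemma~1 and App.~B]{Kasai2026}. At low noise, errors are isolated, which leads to sharp expansions for the deletion channel~\cite{Kalai2010,Kanoria2013}.

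At high noise, many alignments contribute at every position. For the binary deletion channel with deletion probability $d\to1$, Drmota, Szpankowski, and Viswanathan bounded the rate of iid inputs by $O((1-d)^{4/3}\log\frac1{1-d})$~\cite{Drmota2012}. Jeong and Pernice related the problem to directed polymers and proved that the SIR is positive for every $d<1$~\cite{Jeong2026}. The closest result is the recent preprint~\cite{Cubic2026}. It establishes the order $(1-d)^3$, with an unoptimized lower constant of $1/(2\times10^6)$, and gives order estimates for biased inputs, larger alphabets, and deletion--substitution channels.

We prove an asymptotic equality that covers insertions, deletions, substitutions, and multiple reads together. When the drift of the read is large compared with the signal, the SIR depends on the channel to leading order through just two numbers. If only one kind of synchronization error is present, we also find the entire transition from this law to the classical formula for very noisy memoryless channels.

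\subsection{Main theorems: the SIR at high noise}
Let the alphabet have $q$ letters, so that $q=4$ for DNA. Write $p_I,p_D,p_S$ for the insertion, deletion, and substitution probabilities of the queue model. An input symbol is eventually deleted with probability $d=p_D/(1-p_I)$. Put
\begin{equation}\label{eq:parameters}
 \theta=1-\frac{q\,p_S}{q-1},\qquad
 \gamma=(q-1)\theta^2(1-d)^2,\qquad
 v=\frac{p_I}{(1-p_I)^2}+d(1-d).
\end{equation}
The number $\gamma$ measures the signal, and $v$ is the variance of the number of symbols emitted per input. If $\gamma=0$, the reads are independent of the input, so we assume $\gamma>0$ throughout. The notation $A\sim B$ means $A/B\to1$.

\begin{theorem}[The SIR when drift dominates]\label{thm:main}
Fix $q\ge2$. Along any sequence of channels from \cref{def:channel} with $\gamma/v\to0$, and for every fixed $t$,
\begin{equation}\label{eq:main}
 J_t\sim\frac{t\,\gamma^2}{12\,v\ln2}\quad\text{bits per input symbol}.
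\end{equation}
The same holds when $t$ varies along the sequence, provided that $t\zeta\to0$, where $\zeta=(1-d)\theta^2\sqrt{1-p_I}$.
\end{theorem}

The three error probabilities may vary simultaneously. Varying one at a time gives the following cases.
\begin{center}
\begin{tabular}{lll}
\toprule
Limit & Other parameters & Leading term of $J_t\ln2$\\
\midrule
$d\to1$ & $p_I=p_S=0$ & $t(q-1)^2(1-d)^3/12$\\
$p_I\to1$ & $p_D=p_S=0$ & $t(q-1)^2(1-p_I)^2/12$\\
$\theta\to0$ & $p_I,d$ fixed, $v>0$ & $t(q-1)^2(1-d)^4\theta^4/(12v)$\\
\bottomrule
\end{tabular}
\end{center}
Without synchronization errors, a weak signal carries about $\gamma/2$ nats per symbol, which is quadratic in $\theta$. The last row is quartic. To describe the transition, let $\psi=\Gamma'/\Gamma$ be the digamma function and define
\begin{equation}\label{eq:Phi}
 \Phi(x)=x\bigl(\ln x-\psi(x)\bigr)-\tfrac12\quad(x>0),\qquad \Phi(0)=\tfrac12.
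\end{equation}
This function is positive and continuous on $[0,\infty)$, and $\Phi(x)=1/(12x)+O(x^{-3})$ as $x\to\infty$.

\begin{theorem}[Uniform order and exact crossover]\label{thm:crossover}
Fix $q\ge2$.
\begin{enumerate}
\item[(a)] There is $C_q<\infty$ such that every channel from \cref{def:channel} satisfies
\[
 C_q^{-1}\frac{\gamma^2}{\gamma+v}\le J_1\le C_q\frac{\gamma^2}{\gamma+v}.
\]
\item[(b)] Consider a sequence of such channels with $J_1\to0$, each having $p_I=0$ or $p_D=0$. If $t$ is fixed, or if $t\zeta\to0$, then
\begin{equation}\label{eq:crossover}
 J_t\sim\frac{t\,\gamma}{\ln2}\,\Phi(v/\gamma).
\end{equation}
\end{enumerate}
\end{theorem}

In both theorems, $J_t$ is defined by letting the blocklength grow for a fixed channel. No rate of convergence in the channel parameters is asserted. The input law matters: the capacity of the binary deletion channel is at least $(1-d)/9$~\cite{Mitzenmacher2006}, far above its SIR near $d=1$. \Cref{app:applications} gives the resulting asymptotic deletion threshold of the MN ensemble and treats biased iid inputs.

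\subsection{Extension from independent weights to two random sequences}
A sum over alignments is the partition function of a directed polymer, that is, a sum over paths of products of site weights. The analogy between sequence alignment and polymers goes back at least to~\cite{Hwa1996}. In our problem one path is \emph{planted}, meaning that it generated the data. Planted polymers with independent noise were studied as inference problems in~\cite{Kim2025}.

For weak independent weights, Alberts, Khanin, and Quastel proved convergence of the partition function to the stochastic heat equation~\cite{AKQ2014}; see also~\cite{CSZ2017}. Nakashima found the corresponding high-temperature free energy without planting~\cite{Nakashima2019}. The $s$th moment of the limiting equation has growth rate $(s^3-s)/24$~\cite{Kardar1987,DasTsai2021}. Its slope at $s=1$ is $1/12$, which explains the constant in \cref{eq:main}.

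Those theorems do not apply to the channel, for two reasons. First, all site weights are functions of just two sequences, so each row and each column shares a random symbol. We adapt the expansion method of~\cite{AKQ2014}, using the fact that products along increasing paths remain exactly orthogonal. Second, the SIR requires the blocklength limit to come first. Revealing exact block boundaries, as in~\cite{Fertonani2010,Dalai2011} and~\cite[Lemma~1]{Kasai2026}, costs an unbounded number of nats per block at the scale where a block carries bounded information. We reveal blurred boundaries instead.

We obtain both the constant and the function $\Phi$ from a polymer with gamma weights. That polymer is due to~\cite{CSS2015,OConnell2015}, and its stationary form without planting appears in~\cite{CSS2015}. The additional step is a product law that is stationary as seen from the planted path. It is analogous to the product shock measures of exclusion processes~\cite{Belitsky2002}. The limit behind \cref{eq:crossover} is a planted form of the O'Connell--Yor polymer~\cite{OY2001}. All polymer estimates that we use are proved below.

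\subsection{Proof outline}
The basic quantity is the information between an input block and a read in which the start of that block is uncertain. \Cref{sec:bracket} bounds the single-read SIR above by this quantity with a known start. It bounds the SIR below by the same quantity with a blurred start, less an explicit cost.

\Cref{sec:gamma} replaces the channel weights by independent gamma variables and evaluates the block information up to boundary terms. \Cref{sec:limit} shows that the replacement has no effect in the high-noise limit, for blocks of any fixed rescaled length $T$. In \cref{sec:proof} we let $T$ grow, so that all boundary terms become negligible. The passage to several reads is in \cref{app:reads}, and the notation is fixed in \cref{sec:model}.

\section{Channel, alignments, and rates}\label{sec:model}
\begin{definition}[Queue IDS channel]\label{def:channel}
Let $\mathcal A$ have $q$ letters. Fix $p_I,d\in[0,1)$ and $p_S\in[0,1]$ with $\theta\ne0$. Independently of the input, draw mutually independent variables $N_i\ge0$ and $\tau_i\in\{0,1\}$ with
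\[
 \Prob(N_i=k)=(1-p_I)p_I^k,\qquad \Prob(\tau_i=1)=a:=1-d.
\]
Input $X_i$ emits $N_i$ independent uniform letters, followed by a noisy copy of $X_i$ if $\tau_i=1$. The copy equals $y$ with probability $(1+g(X_i,y))/q$, where
\[
 g(x,y)=\theta\bigl(q\mathbf1\{x=y\}-1\bigr).
\]
The read $Y$ consists of the emitted letters in order, with no separators.
\end{definition}

For $q=4$ this is the channel of~\cite[Def.~1]{Kasai2026}. Entropies and mutual informations below are in nats. For iid uniform input and $t$ conditionally independent reads, put
\[
 \J_t=J_t\ln2=\lim_{n\to\infty}\frac1n I(X^n;Y^{(1)},\ldots,Y^{(t)}).
\]
The limit exists by subadditivity~\cite[Lemma~1]{Kasai2026}, whatever the alphabet size. For independent uniform letters $X,Y$,
\begin{equation}\label{eq:centered}
 \E g(X,y)=\E g(x,Y)=0,\qquad \chi:=\E g(X,Y)^2=(q-1)\theta^2.
\end{equation}
Thus $0<\gamma=a^2\chi\le\chi\le q-1$. We also write
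\[
 \lambda=\E(N_1+\tau_1),\qquad v=\Var(N_1+\tau_1),\qquad \mu=v/\gamma.
\]
Let $I_\theta\le\chi$ be the mutual information between a uniform letter and its noisy copy. Revealing every $(N_i,\tau_i)$, and then charging for the revealed entropy, gives
\begin{equation}\label{eq:genie}
 aI_\theta-H(N_1)-H(\tau_1)\le\J_1\le a\chi.
\end{equation}

\begin{definition}[Alignment and padded read]\label{def:padded}
For integers $m,K\ge1$, let $S_0$ be independently uniform on $\{0,\ldots,K-1\}$, and put $S_i=S_{i-1}+N_i+\tau_i$. The alignment is
\[
 \mathcal M=\{(i,S_i):1\le i\le m,\ \tau_i=1\}.
\]
The padded read is $\bar Y\in\mathcal A^{\Z}$. Its letter $\bar Y_j$ is the noisy copy of $X_i$ if $(i,j)\in\mathcal M$. All other letters are independent and uniform.
\end{definition}

When $K=1$, the padded read is obtained from the read by adding independent letters, and it determines the read once the length is known. For a fixed channel and input length $n$, this length has entropy $O(\log n)$. Padding therefore leaves $\J_t$ unchanged.

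\begin{definition}[Partition function and two arrays]\label{def:arrays}
For a random array $\xi=(\xi_{ij})$ with $1+\sqrt\chi\,\xi_{ij}\ge0$, set
\begin{equation}\label{eq:partition}
 Z_{m,K}=\E_{\mathcal M}\prod_{(i,j)\in\mathcal M}(1+\sqrt\chi\,\xi_{ij}),\qquad
 D_{m,K}=\E[Z_{m,K}\ln Z_{m,K}].
\end{equation}
The first expectation is over the alignment only, and the second is over the array. The \emph{sequence array} is $\xi_{ij}=g(X_i,Y_j)/\sqrt\chi$, where all $X_i$ and $Y_j$ are independent and uniform. The \emph{gamma array} is $\xi_{ij}=(\chi w_{ij}-1)/\sqrt\chi$, where the $w_{ij}$ are iid gamma variables of shape $1/\chi$ and scale one. Superscripts $\mathrm{seq}$ and $\mathrm{gam}$ distinguish the two cases.
\end{definition}

Both arrays have centered entries of variance one. The padded read is marginally iid uniform. Conditioning on the alignment shows that $Z^{\mathrm{seq}}_{m,K}$ is the density of $(X^m,\bar Y)$ with respect to the product of its marginals. Hence
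\begin{equation}\label{eq:block-information}
 D^{\mathrm{seq}}_{m,K}=I(X^m;\bar Y).
\end{equation}

\section{A finite-block bracket from blurred boundaries}\label{sec:bracket}
The output length of a block has standard deviation $\sqrt{mv}$. Locating its boundary to within $K$ positions should therefore cost only about $\ln(\sqrt{mv}/K)$ nats.

\begin{lemma}[Blurred-boundary bracket]\label{lem:bracket}
For all positive integers $m$ and $K$,
\begin{equation}\label{eq:bracket}
 D^{\mathrm{seq}}_{m,K}-\frac12\ln\Bigl(2\pi e\Bigl(\frac{mv}{K^2}+\frac16\Bigr)\Bigr)
 \le m\J_1\le D^{\mathrm{seq}}_{m,1}.
\end{equation}
\end{lemma}
\begin{proof}
Take $n=km$ and $S_0=0$. Let $X_{(b)}$ be the $b$th input block of length $m$, and let $\sigma_b=S_{(b-1)m}$. Given the alignment, the output letters that are not copies from block $b$ are iid uniform, independently of that block and its copies.

For the upper bound, independence of the blocks gives
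\[
 I(X^n;\bar Y)=\sum_b I(X_{(b)};\bar Y,X_{(<b)})
 \le\sum_b I(X_{(b)};\bar Y,X_{(<b)},\sigma_b).
\]
The triple $(X_{(<b)},\sigma_b,(\bar Y_j)_{j\le\sigma_b})$ is independent of the pair $(X_{(b)},(\bar Y_{\sigma_b+j})_{j\ge1})$. By \cref{eq:block-information}, each term of the last sum equals $D^{\mathrm{seq}}_{m,1}$.

For the lower bound, put $\tilde\sigma_b=\sigma_b-U_b$, where the $U_b$ are independent and uniform on $\{0,\ldots,K-1\}$. The pair $(X_{(b)},(\bar Y_{\tilde\sigma_b+j})_{j\in\Z})$ has the law in \cref{def:padded}, with start $U_b$. Since the input blocks are independent,
\[
 I(X^n;\bar Y,\tilde\sigma)\ge\sum_bI(X_{(b)};\bar Y,\tilde\sigma)\ge kD^{\mathrm{seq}}_{m,K}.
\]
By data processing, removing $\tilde\sigma$ loses at most
\[
 I(X^n,\bar Y;\tilde\sigma)\le I(\sigma;\tilde\sigma)
 =H(\tilde\sigma)-k\ln K
 \le\sum_{b=2}^k\bigl[H(\tilde\sigma_b-\tilde\sigma_{b-1})-\ln K\bigr].
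\]
Each difference has variance $mv+(K^2-1)/6$. An integer variable of variance $V$ has entropy at most $\frac12\ln(2\pi e(V+1/12))$, as follows by adding a uniform variable on $[0,1]$ and using the Gaussian entropy bound. Divide by $k$ and let $k\to\infty$.
\end{proof}

\section{An exactly solvable comparison model}\label{sec:gamma}
In this section the array is the gamma array, $p_I=0$, and $0<d<1$. Put $\alpha=1/\chi$. Then $v=ad$ and $\mu=d/(a\chi)$, so $d=\mu/(\mu+\alpha)$. We will show that the information per step is
\begin{equation}\label{eq:kappa}
 \kappa=\frac{\Phi(\mu)-\Phi(\mu+\alpha)}{\mu+\alpha}.
\end{equation}

Write $\Ga(x)$ for the gamma law of shape $x$ and scale one, and $\Be(x,y)$ for the beta law. If $G$ and $w$ are independent with laws $\Ga(x)$ and $\Ga(y)$, then $G+w$ and $G/(G+w)$ are independent with laws $\Ga(x+y)$ and $\Be(x,y)$. Conversely, the product of independent variables with these last two laws has law $\Ga(x)$. Also $\E\ln G=\psi(x)$.

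\subsection{A profile that follows the planted path}
Call a random function $\phi:\Z\to(0,\infty)$ \emph{balanced} if the ratios
\[
 G_j=\mu\,\phi(j-1)/\phi(j)
\]
are independent, with law $\Ga(\mu)$ for $j\le0$ and law $\Ga(\mu+1)$ for $j\ge1$. Then $\E[G_j/\mu]=1$ for $j\le0$ and $\E[\mu/G_j]=1$ for $j\ge1$. Together with $\psi(\mu)\le\ln\mu\le\psi(\mu+1)=\psi(\mu)+1/\mu$, this gives
\begin{equation}\label{eq:profile}
 \E\frac{\phi(j)}{\phi(0)}=1,\qquad
 \E\ln\frac{\phi(j)}{\phi(0)}\ge-\frac{|j|}{\mu}\qquad(j\in\Z).
\end{equation}

\begin{lemma}[Stationarity under one planted step]\label{lem:stationary}
Let $\tau$ be Bernoulli with mean $a$. Given $\tau$, let the $w_j$ be independent, with law $\Ga(\alpha+\tau)$ at $j=0$ and $\Ga(\alpha)$ elsewhere. Let $\phi$ be balanced and independent of $(\tau,w)$, and set
\[
 \phi'(j)=d\,\phi(j)+\frac d\mu\,w_{j+1}\phi(j+1).
\]
Then $j\mapsto\phi'(j-\tau)$ is balanced, and $\E\ln[\phi'(-\tau)/\phi(0)]=\kappa$.
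\end{lemma}
\begin{proof}
Put $\Sigma_j=G_j+w_j$ and $B_j=G_j/\Sigma_j$. The recursion can be written in two ways,
\begin{equation}\label{eq:two-forms}
 \phi'(j-1)=\frac d\mu\,\phi(j)\Sigma_j,\qquad \phi'(j)=\frac{d\,\phi(j)}{B_{j+1}}.
\end{equation}
The new ratios are therefore $G'_j=\Sigma_jB_{j+1}$. Given $\tau$, all the $\Sigma_j$ and $B_j$ are independent, with the following laws.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $j\le-1$ & $j=0$ & $j\ge1$\\
\midrule
$\Sigma_j$ & $\Ga(\mu+\alpha)$ & $\Ga(\mu+\alpha+\tau)$ & $\Ga(\mu+\alpha+1)$\\
$B_j$ & $\Be(\mu,\alpha)$ & $\Be(\mu,\alpha+\tau)$ & $\Be(\mu+1,\alpha)$\\
\bottomrule
\end{tabular}
\end{center}
Given $\tau$, the $G'_j$ are thus independent, with law $\Ga(\mu)$ for $j<-\tau$ and $\Ga(\mu+1)$ for $j>-\tau$. The remaining ratio $G'_{-\tau}$ is a product of independent variables with laws $\Ga(\mu+\alpha)$ and $\Be(\mu+1-\tau,\alpha+\tau)$.

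If $b(x)$ is the density of $\Be(\mu,\alpha)$, the last beta law has density $xb(x)/d$ for $\tau=0$ and $(1-x)b(x)/a$ for $\tau=1$. Its average over $\tau$ is $b(x)$, so $G'_{-\tau}$ has unconditional law $\Ga(\mu)$. After recentering, this is the only coordinate whose conditional law depends on $\tau$. The unconditional joint law is therefore still a product, and the recentered function is balanced.

By \cref{eq:two-forms}, the ratio $\phi'(-\tau)/\phi(0)$ equals $d/B_1$ if $\tau=0$ and $d\Sigma_0/\mu$ if $\tau=1$. Its expected logarithm is
\[
 \ln d+\psi(\mu+\alpha+1)-d\,\psi(\mu+1)-a\ln\mu
 =[\psi(\mu+\alpha+1)-\ln(\mu+\alpha)]-d\,[\psi(\mu+1)-\ln\mu].
\]
Substituting $\psi(x+1)-\ln x=(\frac12-\Phi(x))/x$ gives \cref{eq:kappa}.
\end{proof}

\subsection{From stationarity to block information}
\begin{proposition}[Block information of the gamma model]\label{prop:gamma}
For all positive integers $m$ and $K$,
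\begin{equation}\label{eq:gamma-bounds}
 D^{\mathrm{gam}}_{m,K}\ge m\kappa-\frac{K-1}{\mu},\qquad
 D^{\mathrm{gam}}_{m,1}\le m\kappa+\frac{2\sqrt{mv}}{\mu}.
\end{equation}
\end{proposition}
\begin{proof}
Expectations in this proof refer to the planted law. We first draw the path $S$. We then draw the $w_{ij}$ independently, with law $\Ga(\alpha+1)$ on $\mathcal M$ and $\Ga(\alpha)$ elsewhere. The ratio of these two densities is $\chi w$. Hence $Z=Z_{m,K}$ is the density of the planted array with respect to the iid array, and $D^{\mathrm{gam}}_{m,K}=\E\ln Z$.

Define $(\mathsf T_if)(j)=d\,f(j)+(d/\mu)w_{i,j+1}f(j+1)$. Since $d/\mu=a\chi$,
\[
 Z=\frac1K\sum_{s=0}^{K-1}(\mathsf T_1\cdots\mathsf T_m\mathbf1)(s).
\]
Take an independent balanced $\phi$ with $\phi(0)=1$. Put $\phi_m(j)=\phi(j-S_m)$ and $\phi_{i-1}=\mathsf T_i\phi_i$. The pairs $(\tau_i,(w_{i,S_i+j})_j)$ are iid and independent of $S_0$. The function $\phi_i(S_i+\cdot)$ depends only on $\phi$ and on the pairs with index greater than $i$. Backward induction with \cref{lem:stationary} shows that $\phi_0(S_0+\cdot)$ is balanced and independent of $S_0$, and that
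\begin{equation}\label{eq:exact-growth}
 \E\ln\phi_0(S_0)=m\kappa.
\end{equation}

Given $(S,w)$, every $\phi_m(j)$ has mean one by \cref{eq:profile}. Thus $K^{-1}\sum_{s=0}^{K-1}\phi_0(s)$ has conditional mean $Z$. Two applications of Jensen's inequality, followed by \cref{eq:profile,eq:exact-growth}, give
\[
 \E\ln Z\ge\E\ln\Bigl(\frac1K\sum_{s=0}^{K-1}\phi_0(s)\Bigr)
 \ge\frac1K\sum_{s=0}^{K-1}\E\ln\phi_0(s)\ge m\kappa-\frac{K-1}{\mu}.
\]

For the upper bound take $K=1$. Bayes' formula gives $\phi_0(0)=Z\sum_s\Prob(S_m=s\mid w)\phi_m(s)$. Let $S'$ be an additional sample from this posterior, drawn independently given $w$. By Jensen's inequality and \cref{eq:profile},
\[
 m\kappa\ge\E\ln Z+\E\ln\phi(S'-S_m)\ge\E\ln Z-\E|S'-S_m|/\mu.
\]
The variables $S'$ and $S_m$ have the same law, with variance $mv$. Therefore $\E|S'-S_m|\le2\sqrt{mv}$.
\end{proof}

\section{A common limit for the two arrays}\label{sec:limit}
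We now let the parameters $(p_I,d,\chi)$ vary, with $q$ fixed and $0<\chi\le q-1$.

\subsection{Choosing the scales}
A parameter sequence is \emph{diffusive} if $\mu\to\infty$. It is a \emph{lattice sequence} if $\gamma\to0$, $p_I/\gamma\to r_+$, and $d/\gamma\to r_-$ for finite $r_\pm\ge0$. In the latter case $\mu\to r:=r_++r_-$. We use the following notation.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Diffusive sequence & Lattice sequence\\
\midrule
Output scale $K$ & $\lceil\mu\rceil$ & $1$\\
Reference slope $\lambda_0$ & $\lambda$ & $1$\\
Space $\mathcal X$ & $\mathbb R$, Lebesgue measure & $\Z$, counting measure\\
Limiting path & standard Brownian motion & jumps $\pm1$ at rates $r_\pm$\\
\bottomrule
\end{tabular}
\end{center}
Fix $T\ge2$, and put $M=K/\gamma$ and $m=\lfloor TM\rfloor$. In both cases,
\begin{equation}\label{eq:scales}
 M\to\infty,\qquad \frac{K}{\lambda_0M}=\frac\gamma{\lambda_0}\to0,\qquad \frac{Mv}{K^2}=\frac\mu K.
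\end{equation}
For a diffusive sequence, the first limit follows from $\gamma\le q-1$. The second follows from $v\le\lambda+\lambda^2$, which implies $\mu\le\lambda/\gamma+(q-1)(\lambda/\gamma)^2$. It says that a block produces many more output symbols than the width of the band containing its likely alignments.

We study $Z=Z_{m,K'}$, where either $K'=1$ throughout the sequence or $K'=K$ throughout. The limiting path starts at zero, except that it starts uniformly in $[0,1]$ for a diffusive sequence with $K'=K$.

Let $c_i=\lfloor\lambda_0i\rfloor$. The \emph{cell} of a site $(i,j)$ is
\[
 \{(s,x)\in(0,\infty)\times\mathcal X:\lceil Ms\rceil=i,\ c_i+\lfloor Kx\rfloor=j\}.
\]
It has measure $1/(MK)$. Finally, put $\Delta_k=\{0<s_1<\cdots<s_k<T\}\times\mathcal X^k$.

\subsection{Orthogonality along increasing paths}
A \emph{chain} of length $k$ is a list of sites with $1\le i_1<\cdots<i_k\le m$ and $j_1<\cdots<j_k$. Its monomial is $\prod_l\xi_{i_lj_l}$. The empty chain has monomial one.

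\begin{lemma}[Orthogonality]\label{lem:orthogonal}
For either array, the chain monomials are orthonormal.
\end{lemma}
\begin{proof}
For the gamma array this follows from independence. For the sequence array, suppose that two chains have different sets of rows or different sets of columns. Some $X_i$ or $Y_j$ then occurs exactly once in the product of their monomials, and the expectation vanishes by \cref{eq:centered}. If both sets agree, monotonicity forces the chains to be equal. The factors of a single monomial are independent and have variance one.
\end{proof}

For $f\in L^2(\Delta_k)$, let $\bar f(\boldsymbol i,\boldsymbol j)$ be its average over the product of the cells of a chain, and define
\begin{equation}\label{eq:Q}
 Q_k(f)=(MK)^{-k/2}\sum_{\text{chains of length }k}\bar f(\boldsymbol i,\boldsymbol j)\prod_{l=1}^k\xi_{i_lj_l}.
\end{equation}
By \cref{lem:orthogonal}, $\E Q_k(f)^2\le\|f\|_2^2$, and different values of $k$ give orthogonal variables.

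Let $h_n$ be the probability mass function of $\sum_{i\le n}N_i+\sum_{i<n}\tau_i+1$. The probability that $\mathcal M$ contains a given chain is $a^kp(\boldsymbol i,\boldsymbol j)$, where
\begin{equation}\label{eq:chain-probability}
 p(\boldsymbol i,\boldsymbol j)=\frac1{K'}\sum_{j_0=0}^{K'-1}\prod_{l=1}^kh_{i_l-i_{l-1}}(j_l-j_{l-1}),\qquad i_0=0.
\end{equation}
Let $f_k$ equal $K^kp(\boldsymbol i,\boldsymbol j)$ on the product of the cells of each chain, and zero elsewhere. Expanding \cref{eq:partition} and using $a^2\chi=K/M$ gives the exact identity
\begin{equation}\label{eq:expansion}
 Z=1+\sum_{k\ge1}Q_k(f_k).
\end{equation}

\subsection{Convergence of the coefficients and of the noise}
Let $F_k(\boldsymbol s,\cdot)$ be the joint density on $\mathcal X^k$ of the limiting path at times $s_1,\ldots,s_k$.

\begin{lemma}[Coefficient convergence]\label{lem:kernels}
We have $\sum_k\|F_k\|_2^2<\infty$ and $\sum_k\|f_k-F_k\|_2^2\to0$. In particular, $\E Z^2$ is bounded along the sequence.
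\end{lemma}
\begin{proof}
We first find a dominating function. Put $z=4\sin^2(u/2)$. The characteristic functions of $N_1$ and $\tau_1$ at $u$ have squared moduli $(1+z\Var N_1)^{-1}$ and $1-adz\le(1+adz)^{-1}$. Their product is at most $(1+vz)^{-1}$. Since $adz\le1$, the first alone is at most $2(1+vz)^{-1}$. Hence
\begin{equation}\label{eq:fourier}
 |\widehat h_n(u)|^2\le2\bigl(1+4v\sin^2(u/2)\bigr)^{-n}.
\end{equation}
Parseval's identity and Bernoulli's inequality give
\[
 \|h_n\|_2^2\le\frac1{\pi}\int_{-\pi}^{\pi}\frac{\mathrm du}{1+4nv\sin^2(u/2)}=\frac2{\sqrt{1+4nv}}.
\]
It follows that $K\|h_n\|_2^2\le\sqrt{TM/n}$ for $n\le m$. In the diffusive case this uses $K^2/v=MK/\mu\le2M$, valid once $\mu\ge1$. In the lattice case it uses only $\|h_n\|_2\le1$.

If the indices $i_l=\lceil Ms_l\rceil$ are distinct, then $i_l-i_{l-1}\ge M(s_l-s_{l-1})/2$, where $s_0=0$. Otherwise $f_k(\boldsymbol s,\cdot)=0$. Averaging over $j_0$ cannot increase an $\ell^2$ norm, so
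\begin{equation}\label{eq:domination}
 \|f_k(\boldsymbol s,\cdot)\|_2^2\le\prod_{l=1}^k\sqrt{\frac{2T}{s_l-s_{l-1}}}.
\end{equation}
The right side has integral $(2\pi T^2)^{k/2}/\Gamma(1+k/2)$ over the ordered times. These integrals are summable in $k$. By dominated convergence, it suffices to prove $f_k(\boldsymbol s,\cdot)\to F_k(\boldsymbol s,\cdot)$ in $L^2(\mathcal X^k)$ for fixed $k$ and $\boldsymbol s$.

Suppose $n/M\to s>0$. In the diffusive case, $h_n$ has mean $n\lambda+d$ and variance $nv-ad\sim sK^2$. The fourth central moments of $N_1$ and $\tau_1$ sum to at most $v+9v^2$, and
\[
 n(v+9v^2)/K^4=O(K^{-2}+n^{-1})\to0.
\]
Lyapunov's theorem gives $e^{-\mathrm iun\lambda/K}\widehat h_n(u/K)\to e^{-su^2/2}$. By \cref{eq:fourier}, the left side is eventually bounded in modulus by $\sqrt2/(1+cu^2)$ on $|u|\le\pi K$, for some $c>0$ depending on $s$. Fourier inversion yields
\[
 \sup_j\Bigl|Kh_n(j)-\frac1{\sqrt{2\pi s}}\exp\Bigl(-\frac{(j-n\lambda)^2}{2sK^2}\Bigr)\Bigr|\to0.
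\]
In the lattice case, the Poisson limit theorem shows that $h_n(n+\cdot)$ converges to the law of a difference of independent Poisson variables with means $r_+s$ and $r_-s$.

Insert these limits into \cref{eq:chain-probability}. The average over $j_0$ is a Riemann sum when $K'\to\infty$. In each case the functions $f_k(\boldsymbol s,\cdot)$ are eventually uniformly bounded probability densities that converge pointwise to $F_k(\boldsymbol s,\cdot)$. Scheff\'e's lemma gives convergence in $L^1$, and boundedness gives convergence in $L^2$.
\end{proof}

\begin{lemma}[Gaussian limit of linear sums]\label{lem:gaussian}
Let $f$ be a finite linear combination of indicators of bounded rectangles in $(0,T)\times\mathcal X$. For either array, $Q_1(f)$ converges in law to a centered Gaussian variable of variance $\|f\|_2^2$.
\end{lemma}
\begin{proof}
The cell averages of $f$ converge to $f$ in $L^2$, so $\Var Q_1(f)\to\|f\|_2^2$. We may assume that this limit is positive. Choose $R$ such that $f$ vanishes for $|x|>R$. Row $i$ of \cref{eq:Q} then involves only columns with $|j-c_i|\le(R+1)K$.

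Divide the rows into consecutive groups of length $\Lambda=\lceil(2R+4)K/\lambda_0\rceil$, and let $\Xi_b$ be the contribution of group $b$. By \cref{eq:scales}, $\Lambda/M\to0$. Nonadjacent groups share no row and no column, so the centered sequence $(\Xi_b)$ is $1$-dependent. It has $O(M/\Lambda)$ terms, each of variance $O(\Lambda/M)$.

Moreover, $\E\Xi_b^4\le C(\E\Xi_b^2)^2$ for a constant depending only on $q$. For the gamma array, this follows from independence and $\E\xi_{ij}^4=3+6\chi$. For the sequence array we use hypercontractivity~\cite[Ch.~10]{ODonnell2014}: a sum of functions of at most two independent finite-valued coordinates satisfies this inequality, with a constant depending only on the smallest letter probability.

Thus $\sum_b\E|\Xi_b|^3=O(\sqrt{\Lambda/M})\to0$. For a centered $1$-dependent sum of variance one, the Kolmogorov distance to the standard Gaussian law is at most an absolute constant times the sum of the third absolute moments~\cite[Thm.~2.6]{ChenShao2004}. Normalizing $Q_1(f)$ completes the proof.
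\end{proof}

\subsection{Convergence of the block information}
Let $W$ be white noise on $(0,T)\times\mathcal X$, and let $W_k$ denote its iterated Wiener integral over $\Delta_k$. Each $W_k$ is an isometry on $L^2(\Delta_k)$, and integrals of different orders are orthogonal. By \cref{lem:kernels}, the series $\mathcal Z=1+\sum_kW_k(F_k)$ converges in $L^2$.

\begin{proposition}[Common limit]\label{prop:limit}
For either array, $D_{m,K'}\to\E[\mathcal Z\ln\mathcal Z]$. The limit depends only on $T$ and the law of the limiting path, including its start.
\end{proposition}
\begin{proof}
Call a function on $\Delta_k$ elementary if it is a linear combination of products $\mathbf1_{A_1}\otimes\cdots\otimes\mathbf1_{A_k}$, where the $A_l$ are bounded rectangles whose closed time intervals in $(0,T)$ are disjoint and increasing. Elementary functions are dense in $L^2(\Delta_k)$.

Fix one such product, and choose sites whose cells meet $A_1,\ldots,A_k$. For some $\delta>0$, consecutive rows eventually differ by at least $\delta M$. Consecutive columns then increase by at least $\delta\lambda_0M-O(K)$, which is eventually positive by \cref{eq:scales}. Every such choice is therefore a chain, and
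\[
 Q_k(\mathbf1_{A_1}\otimes\cdots\otimes\mathbf1_{A_k})=\prod_lQ_1(\mathbf1_{A_l}).
\]
The integral $W_k$ factors in the same way. By \cref{lem:gaussian} and the Cram\'er--Wold theorem, any finite collection of the $Q_1(\mathbf1_A)$ converges jointly to the corresponding $W(A)$. Hence, for elementary $E_1,\ldots,E_{k_0}$,
\[
 1+\sum_{k\le k_0}Q_k(E_k)\longrightarrow1+\sum_{k\le k_0}W_k(E_k)\quad\text{in law}.
\]

Given $\epsilon>0$, choose these functions, with $E_k=0$ for $k>k_0$, so that $\sum_k\|F_k-E_k\|_2^2<\epsilon^2$. The right side is within $\epsilon$ of $\mathcal Z$ in $L^2$. By \cref{eq:expansion,lem:kernels}, the left side is eventually within $2\epsilon$ of $Z$ in $L^2$. Thus $Z\to\mathcal Z$ in law, and $\mathcal Z\ge0$. The bound on $\E Z^2$ makes $Z\ln Z$ uniformly integrable, so its expectation converges.
\end{proof}

\section{Proof of the main theorems}\label{sec:proof}
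The common limit can be estimated along any convenient sequence of gamma models. The bracket then transfers the estimate to the SIR.

\begin{proof}[Proof of \cref{thm:main}]
Consider the gamma model with $p_I=0$, $\chi=1$, and $a=1/(\mu+1)$, where $\mu\to\infty$ through integers. This sequence is diffusive, with $K=\mu$ and $M=\mu(\mu+1)^2$. By \cref{eq:kappa} and the expansion of $\Phi$,
\[
 M\kappa=\mu(\mu+1)\bigl[\Phi(\mu)-\Phi(\mu+1)\bigr]\to\frac1{12}.
\]
Also $mv/\mu^2\to T$. \Cref{prop:gamma,prop:limit} therefore show that every diffusive sequence of channels satisfies
\[
 \lim D^{\mathrm{seq}}_{m,K}\ge\frac T{12}-1,\qquad
 \lim D^{\mathrm{seq}}_{m,1}\le\frac T{12}+2\sqrt T.
\]
Along such a sequence, $mv/K^2\to T$ and $m/M\to T$. Hence \cref{lem:bracket} gives
\[
 \frac1{12}-\frac{1+\frac12\ln(2\pi e(T+1/6))}{T}
 \le\liminf M\J_1\le\limsup M\J_1\le\frac1{12}+\frac2{\sqrt T}.
\]
The quantity $M\J_1$ does not depend on $T$. Letting $T\to\infty$ gives $M\J_1\to1/12$. Since $M\sim v/\gamma^2$, this is \cref{eq:main} for one read.

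For several reads, apply \cref{lem:reads} with $m=\lfloor2M\rfloor$. The second moment in that lemma is bounded by \cref{lem:kernels}, and $1/m=O(\J_1)$. Therefore
\begin{equation}\label{eq:additive}
 \J_t=t\J_1\bigl(1-O(t\zeta)\bigr).
\end{equation}
Finally, $\zeta^2\le\gamma(1-p_I)$ and $v\le(1-p_I)^{-2}$ imply $\zeta^4\le\gamma^2/v\le(q-1)/\mu\to0$. The condition $t\zeta\to0$ thus includes every fixed $t$.
\end{proof}

\begin{proof}[Proof of \cref{thm:crossover}]
We first show that
\begin{equation}\label{eq:lattice-limit}
 \J_1/\gamma\to\Phi(r)\quad\text{along every lattice sequence with }r_+r_-=0.
\end{equation}
Let $\mathcal D_T$ be the limit in \cref{prop:limit}. Reflection of $\Z$ preserves the law of the white noise and exchanges $r_+$ and $r_-$, so we may compute $\mathcal D_T$ with $r_+=0$.

If $r>0$, use gamma models with $\chi\to0$ and $d/a=r\chi$. Then $\mu=r$, $a\to1$, and $M\kappa=[\Phi(r)-\Phi(r+1/\chi)]/a\to\Phi(r)$. By \cref{prop:gamma},
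\[
 T\Phi(r)\le\mathcal D_T\le T\Phi(r)+2\sqrt{T/r}.
\]
If $r=0$, the limiting path is constant. Then $\mathcal Z=\exp(B_T-T/2)$ for a standard Brownian motion $B$, and $\mathcal D_T=T/2=T\Phi(0)$. In either case $mv\to Tr$, so the boundary cost in \cref{lem:bracket} with $K=1$ is $O(\ln T)$ in the limit. Letting $T\to\infty$ proves \cref{eq:lattice-limit}.

We will also use three consequences of $v\ge ad$ and $v\ge p_I$:
\begin{equation}\label{eq:bounded-mu}
 \frac1a\le1+(q-1)\mu,\qquad \frac d\gamma\le\frac\mu a,\qquad \frac{p_I}\gamma\le\mu.
\end{equation}
They show that any sequence with bounded $\mu$ and $\gamma\to0$ has a lattice subsequence.

For part (a), \cref{thm:main} holds along every diffusive sequence. Hence there is $\mu_0\ge1$, depending only on $q$, such that
\[
 \frac{\gamma}{24\mu}\le\J_1\le\frac\gamma{6\mu}\qquad\text{whenever }\mu\ge\mu_0.
\]
It remains to bound $\J_1/\gamma$ above and below when $\mu<\mu_0$. The upper bound follows from \cref{eq:genie,eq:bounded-mu}, because $a\chi=\gamma/a$.

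Suppose that $\J_1/\gamma\to0$ along a sequence with $\mu<\mu_0$. Independently replacing output letters by uniform letters can multiply $\theta$ by any factor in $(0,1]$. This leaves $v$ unchanged and cannot increase the SIR. If $v>0$, reducing $\gamma$ in this way to $v/\mu_0$ shows that $\J_1\ge v/(24\mu_0^2)$. Consequently $\mu\to0$, and \cref{eq:bounded-mu} gives $p_I/\gamma\to0$ and $d/\gamma\to0$. A subsequence with $\gamma\to0$ would contradict \cref{eq:lattice-limit} with $r=0$. So $\gamma$ and $|\theta|$ stay bounded away from zero, while $p_I,d\to0$. The lower bound in \cref{eq:genie} then stays bounded away from zero, a contradiction.

For part (b), it suffices to treat subsequences on which $\mu$ converges in $[0,\infty]$. If the limit is infinite, use \cref{thm:main} and $\Phi(\mu)\sim1/(12\mu)$. If it is finite, part (a) and $J_1\to0$ force $\gamma\to0$. We can pass to a lattice subsequence, and $p_Ip_D=0$ gives $r_+r_-=0$. Now \cref{eq:lattice-limit} and continuity of $\Phi$ prove the single-read claim. Since $\Phi(r)>0$, we again have $1/M=O(\J_1)$, so \cref{eq:additive} holds. Here $\zeta^2\le\gamma\to0$, which covers every fixed $t$.
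\end{proof}

\section{Conclusion}
On a fixed alphabet, the joint SIR of a fixed number $t$ of queue IDS reads is asymptotic to $t\gamma^2/(12v\ln2)$ whenever $\gamma/v\to0$. Heavy deletion, heavy insertion, and heavy substitution in the presence of fixed drift all obey this one law. With only one kind of synchronization error, the function $\Phi$ gives the leading term in every limit of vanishing SIR.

If insertions and deletions both occur at rates comparable to $\gamma\to0$, the limiting path jumps in both directions. \Cref{prop:limit} still applies, but the gamma model does not evaluate the limit, and we obtain only the order of the SIR. Lower-order terms and the behavior for $t$ of order $1/\zeta$ or larger are also not determined here.

\appendix
\crefalias{section}{appendix}
\section{Additivity over reads}\label{app:reads}
The joint SIR falls short of $t\J_1$ by the information that the reads carry about one another. We bound this by regarding the other reads as a weak memoryless observation of the input.

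\begin{lemma}[Information shared by the reads]\label{lem:reads}
For all positive integers $t$ and $m$,
\[
 0\le t\J_1-\J_t\le 2q\,t(t-1)\,\zeta\,\frac{\E(Z^{\mathrm{seq}}_{m,1})^2}{m}.
\]
\end{lemma}
\begin{proof}
Conditional independence of the padded reads gives
\begin{equation}\label{eq:read-chain}
 I(X^n;\bar Y^{(1)},\ldots,\bar Y^{(t)})
 =tI(X^n;\bar Y)-\sum_{l=2}^tI(\bar Y^{(l)};\bar Y^{(<l)}).
\end{equation}
This proves the first inequality.

For the second, we cut a read inside its insertion runs. Put $u_k=\binom{2k}k4^{-k}$, so that $\sum_ku_kz^k=(1-z)^{-1/2}$. Let $N',N''$ be independent, each taking the value $k$ with probability $\sqrt{1-p_I}\,u_kp_I^k$. Their sum has the law of $N_1$, and
\[
 \Prob(N'=k\mid N'+N''=s)=u_ku_{s-k}\le u_s.
\]
For each input, independently form a word consisting of $N'$ uniform letters, the noisy copy if there is one, and $N''$ uniform letters. Concatenate these words, prefix one more independent run with the law of $N''$, and pad. Given the input, the result has the law of a padded read.

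Consider one word, and reveal its deletion indicator and the sum $s=N'+N''$. Both are independent of its input. If the copy is present, the likelihood ratio is $1+\sum_{k=0}^su_ku_{s-k}g(x,y_{k+1})$, whose variance under the product law is at most $\chi u_s$. Relative entropy is at most chi-square divergence, so the word carries at most $a\chi\E u_{N_1}=a\chi\sqrt{1-p_I}$ nats about its input.

Let $X'_i$ consist of $t-1$ conditionally independent such words for input $X_i$, and let $\bar Y$ be a further conditionally independent padded read. Then $I(X_i;X'_i)\le(t-1)a\chi\sqrt{1-p_I}$. Each term of the sum in \cref{eq:read-chain} is at most $I(X'^n;\bar Y)$. The pairs $(X_i,X'_i)$ are iid, so the upper-bound argument of \cref{lem:bracket} gives $I(X'^n;\bar Y)\le(n/m)I(X'^m;\bar Y)$ when $m$ divides $n$.

The likelihood ratio of $(X'^m,\bar Y)$ is obtained from $Z^{\mathrm{seq}}_{m,1}$ by replacing $g$ with
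\[
 g'(x',y)=\E[g(X_1,y)\mid X'_1=x']=\theta\bigl(q\,\Prob(X_1=y\mid X'_1=x')-1\bigr).
\]
This kernel is centered in each argument. Its second moment $\chi'$ under the product law satisfies $\chi'\le\chi$. Pinsker's inequality also gives
\[
 \chi'\le2q\theta^2I(X_1;X'_1)\le2q(t-1)\zeta\chi.
\]
The proof of \cref{lem:orthogonal} applies to $g'$. The replacement multiplies the second moment of the $k$th term in \cref{eq:expansion} by $(\chi'/\chi)^k$. Bounding information by chi-square divergence once more gives $I(X'^m;\bar Y)\le(\chi'/\chi)\E(Z^{\mathrm{seq}}_{m,1})^2$. Substitute into \cref{eq:read-chain}, divide by $n$, and let $n\to\infty$.
\end{proof}

\section{Two applications to the deletion channel}\label{app:applications}
The first application turns the condition $6/\ell<J_t$ of~\cite{Kasai2026} into an explicit asymptotic noise threshold.

\begin{corollary}[Deletion threshold of the MN ensemble]
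Fix $t$ and $c>0$. Use the $(\ell,3,3)$ ensemble of~\cite{Kasai2026}, with its fixed bit and uniform offset, on $t$ reads of the quaternary channel with $p_I=p_S=0$ and $1-d=c\,\ell^{-1/3}$. If $c^3>8\ln2/t$, then for every sufficiently large fixed $\ell$ the average block-MAP error tends to zero with the blocklength. If $c^3<8\ln2/t$, then for every sufficiently large fixed $\ell$ it stays bounded away from zero.
\end{corollary}
\begin{proof}
\Cref{thm:main} gives $\ell J_t\to3tc^3/(4\ln2)$. In the first case $J_t>6/\ell$ eventually, and \cite[Thm.~1]{Kasai2026} gives error $O(1/n)$. In the second case $J_t<6/\ell$ eventually. Let $G$, $C$, and $V$ be the graph, offset, and transmitted codeword. The channel input is uniform after averaging over $C$, so the reads carry at most $nJ_t+o(n)$ bits about $V$ given $(G,C)$. By the rate statement of the same theorem, $V$ has conditional entropy $6n/\ell+o(n)$ bits. Fano's inequality completes the proof.
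\end{proof}

The second application shows that no fixed bias changes the leading term.

\begin{corollary}[Biased iid inputs]
Fix a law $P$ with full support on $q\ge2$ letters. The single-read information rate of the deletion channel with iid input $P$ is asymptotic to $(q-1)^2(1-d)^3/(12\ln2)$ bits as $d\to1$.
\end{corollary}
\begin{proof}
Use $P$ for the padding letters and for the sequence array, and take $g(x,y)=\mathbf1\{x=y\}/P(x)-1$. The padded read is iid with law $P$, and \cref{eq:centered} holds under $P$ with $\chi=q-1$. Thus \cref{eq:block-information,lem:bracket,lem:orthogonal} remain valid. The constant in the hypercontractive inequality now depends on $\min_xP(x)$, which is fixed. The single-read proof of \cref{thm:main} uses no other property of the input law.
\end{proof}

\end{document}
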